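# The Price of Interpretability in Fair Lending

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lenders are asked for credit models that are accurate, blind to race, balanced in their error rates, and decomposable into simple contributions. We determine how far these demands are compatible. Suppose the log-odds of denial and of minority status are both additive in the features and bounded by $W$, so that interpretability costs nothing in either prediction problem. We prove that, in the worst case as $W\to\infty$, additive models with interactions of order $D$ retain exactly the share
$$\min\Big\{1,\ \frac{\pi^2D^2}{2\log^2W}\Big\}$$
of the accuracy gain available under equalized odds. In particular, for every fixed order there is a population in which fairness is almost free for an unrestricted model, while every fair model of that order is almost useless. Matching the unrestricted model in cross-entropy under a soft equalized-odds penalty takes order $\Theta(W)$, exponentially more than decisions require. Pairwise interactions suffice for decisions when a single feature carries the information about race.

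**JEL Classification:** C45, G21, G28

**Keywords:** Credit, Equalized odds, Interpretability, Additive models, Less discriminatory alternatives.

## 1 Introduction

Fair-lending law places two kinds of demands on a credit model. A lender has to tell a rejected applicant why the application failed, which favors scores that split into contributions from individual variables. A lender may also have to show that no less discriminatory alternative would have served its purposes (Black et al., 2024). The second demand is a search over models, and the first restricts where the lender can search.

Bell, Kakhbod, Nazemi, Stanton, and Wallace (2026) propose a way to meet both. Their Fairness-aware Additive Network (FAN) is a sum of main effects and pairwise interactions, trained on cross-entropy with a differentiable equalized-odds penalty. It does not take race as an input. On mortgage data it lowers the gap in true-positive rates from 0.059 to 0.043 with no loss of ROC-AUC. Their theory describes the penalty and its sampling error. It leaves open whether the additive class contains a good fair model, and how many interactions are needed when it does not.

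This question matters for enforcement. A lender who searches an interpretable class and finds a steep trade-off will cite that as evidence that no alternative exists. The argument looks strongest when the class is known to predict as well as any black box. We therefore study the case most favorable to it, in which both the label and group membership follow additive logistic models.

We obtain three sets of results. First, we find the exact worst-case price of interpretability. If the two log-odds are bounded by $W$, rules with interactions of order $D$ can always retain the share $\min\{1,\pi^2D^2/(2\log^2W)\}$ of the best fair accuracy gain, and no larger share can be guaranteed. This implies a trilemma at every fixed order. There are populations in which any two of accuracy, fairness and interpretability are compatible, yet the best interpretable way to reduce disparity is essentially to ignore the model for a random fraction of applicants.

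Second, training on probabilities is much more demanding than making decisions. The order needed to match an unrestricted score in cross-entropy and in the soft penalty is linear in $W$. Below that order, a heavy penalty can remove nearly all predictive content, although an unrestricted score satisfies the penalty at almost no cost.

Third, we give conditions under which low orders are enough. One is that the information about race sits in a single feature. It is suggestive in light of the finding of Bell et al. (2026) that their penalty acts mainly on the minority share of the census tract.

### Relation to the literature

The paper draws on three lines of work.

**Interpretability and equity.** Rudin (2019) argues that interpretable models often lose nothing in accuracy, and additive models with pairwise terms are a standard example (Lou et al., 2013). The closest theoretical result is by Kleinberg and Mullainathan (2019), who show that a rule which pools distinguishable applicants can be improved in both efficiency and equity. Than (2026) derives disparity from a model class that cannot fit a subgroup. In both papers the simple model is already a worse predictor. Here it is the Bayes predictor, and the whole cost comes from the fairness constraint. Jo et al. (2023) and Medina-Olivares et al. (2026) measure the three-way trade-off numerically. We know of no earlier bounds on it in terms of interaction order.

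**Optimal fair rules.** Equalized odds is due to Hardt et al. (2016). Optimal group-blind rules are known to be functions of the conditional probabilities of the label and the group (Menon and Williamson, 2018; Hou and Zhang, 2024), and Song et al. (2026) study when surrogate losses recover them. We ask whether the performance of those rules survives a restriction to additive form.

**Sign representation by polynomials.** Minsky and Papert (1969) showed that an intersection of two halfspaces can require a polynomial of unbounded degree. For two majorities the degree is logarithmic (Beigel et al., 1995; Sherstov, 2013). Such lower bounds only force an error on one input, whereas we need the share of a population that each degree can handle. Our lower bound uses the area theorem for amoebas of Passare and Rullgård (2004). It also uses a random restriction, related to arguments of Kabanets et al. (2017) and Diakonikolas et al. (2025). Our construction is modeled on Harnack curves, which are extremal for the area theorem (Mikhalkin and Rullgård, 2001). Its sign pattern, Monge–Ampère condition and product over sign changes come from that theory (Kenyon and Okounkov, 2006).

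Section 2 sets up the problem. Section 3 presents the main theorem, and Section 4 treats cross-entropy training. Section 5 gives complementary results, and Section 6 concludes. Proofs are in Appendix A.

## 2 Framework

An applicant has features $X=(X_1,\dots,X_N)$, a group $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. As in Bell et al. (2026), $A=1$ denotes minority status and $Y=1$ is the adverse label. A score has **order $D$** if it can be written as
$$s(x)=\sum_{S\subseteq\{1,\dots,N\},\ |S|\le D}f_S(x_S)$$
with measurable shape functions $f_S$. Scorecards have order one and FAN has order two. We impose no sparsity or smoothness, so our lower bounds cover every implementation.

### 2.1 Fairness objective

A **rule** $\varphi(x)\in[0,1]$ gives the probability of denial. It does not observe $A$. An **order-$D$ rule** draws an order-$D$ score $s$ at random, independently of the applicant, and denies if $s(x)>0$. This includes every fixed cutoff. It also includes the soft rule $\sigma(s(x))$, where $\sigma(u)=1/(1+e^{-u})$, since that amounts to drawing the cutoff from the logistic distribution.

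The group-specific rates, the equalized-odds gap and the accuracy gain are
$$\mu_{a,y}(\varphi)=\mathbb E[\varphi(X)\mid A=a,Y=y],\qquad \Delta(\varphi)=\max_{y}|\mu_{1,y}(\varphi)-\mu_{0,y}(\varphi)|,$$
$$V(\varphi)=\mathbb E[\varphi(X)(2Y-1)].$$
Thus $V$ is the accuracy of the rule minus the accuracy of approving everyone. We write $V^*$ for its maximum over all rules.

### 2.2 Additive populations

Let $\mathcal P(W,p,\beta)$ be the class of populations, with any number of features, such that
$$\Pr(Y=1\mid X)=\sigma(r(X)),\qquad \Pr(A=1\mid X,Y)=\sigma(t(X)+\beta Y).\tag{1}$$
Here the **risk index** $r$ and the **proxy index** $t$ have order one, $|r(X)|,|t(X)|\le W$ almost surely, and each of the four events $\{A=a,Y=y\}$ has probability at least $p$. The distribution of $X$ is otherwise arbitrary.

In such a population the most accurate rule is the scorecard $\mathbf 1\{r>0\}$. Without a fairness constraint, interpretability is free.

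## 3 Results

### 3.1 The price of interpretability

With natural logarithms, define
$$\kappa=\kappa(D,W)=\min\Big\{1,\frac{\pi^2D^2}{2\log^2W}\Big\}.$$

**Theorem 1.**

*(a) Fix $\varepsilon,p>0$ and $\beta\in\mathbb R$. For all sufficiently large $W$, every $D\ge1$, every population in $\mathcal P(W,p,\beta)$ and every rule $\varphi$, there is an order-$D$ rule $\psi$ with*
$$|\mu_{a,y}(\psi)-\kappa\,\mu_{a,y}(\varphi)|\le\varepsilon\quad\text{for all }a,y.$$
*In particular, $V(\psi)\ge\kappa V(\varphi)-\varepsilon$ and $\Delta(\psi)\le\kappa\Delta(\varphi)+2\varepsilon$.*

*(b) Fix $\varepsilon\in(0,1)$. There is $p>0$ such that, for all sufficiently large $W$ and every $D\ge1$, some population in $\mathcal P(W,p,0)$ with binary features has the following properties:*

1. *The scorecard $\mathbf 1\{r>0\}$ has gain $V^*\ge p$ and gap at least $1-\varepsilon$.*
2. *Some rule has gap zero and gain at least $(1-\varepsilon)V^*$.*
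3. *Every order-$D$ rule $\psi$ satisfies $V(\psi)\le(\kappa+\Delta(\psi)+\varepsilon)\,V^*$.*

Part (a) says that order-$D$ rules reproduce the whole set of feasible rates, scaled by $\kappa$. It therefore also covers lenders whose two kinds of error have unequal costs. Part (b) says that no larger share can be promised to a lender who wants a small gap.

Together they show that order $(\sqrt2/\pi)\log W$ is asymptotically necessary and sufficient for interpretability to be free under equalized odds. Half that order guarantees a quarter of the gain. Holding $D$ fixed and letting $W$ grow gives the following.

**Corollary 1 (Trilemma).** *For every $D$ and $\varepsilon>0$ there is a population in which a linear scorecard is Bayes-optimal and an exactly fair rule attains $(1-\varepsilon)V^*$, but every order-$D$ rule satisfies*
$$V(\psi)\le(\Delta(\psi)+\varepsilon)V^*.$$

To read this bound, consider a lender who uses the scorecard with probability $\gamma$ and otherwise approves. That lender has gain $\gamma V^*$ and gap at most $\gamma$. In the population of Corollary 1, no order-$D$ model improves on this lottery by more than $\varepsilon V^*$, whatever the penalty, optimizer or sample size. The unrestricted frontier is almost flat, and the interpretable frontier is almost as steep as it can be.

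Economically, an exhaustive search of a correctly specified additive class does not show that a less discriminatory alternative is unavailable.

### 3.2 Where the price comes from

A blind rule equalizes rates by letting its response to risk depend on the proxy index. In the population behind Theorem 1(b), minority applicants with the adverse label are easy to identify, while most majority applicants with that label are not. The scorecard therefore has a higher true-positive rate for the minority. The fair rule approves more minority applicants and essentially denies one quadrant of the $(r,t)$ plane.

Now consider four applicants with indices $(\pm e^u,\pm e^v)$. Each of the scores $\pm1,\pm r,\pm t,\pm rt$ denies an even number of them. A polynomial of degree $D$ can deny an odd number only on a set of magnitudes $(u,v)$ of area at most $\pi^2D^2/2$. Applicants can be spread over a square of area about $\log^2W$, and $\kappa$ is the ratio of these areas.

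Two further steps turn this into a theorem. For the lower bound, we construct features on which every order-$D$ score acts like a random polynomial in $(r,t)$. For the upper bound, we show that the available area can be placed wherever the applicants are, and that everything except one unbounded quadrant can be handled with order $o(\log W)$.

## 4 Behavior under cross-entropy training

FAN is trained to produce probabilities. Let $\mathrm{BCE}(s)$ be the population cross-entropy of $\sigma(s)$. Let
$$I(s)=H(Y)-\mathrm{BCE}(s)$$
be its improvement over the best constant, where $H$ is entropy, and let $I^*=I(r)$. Write $\Delta(s)$ for the gap of the soft rule $\sigma(s)$. The two-group penalty of Bell et al. (2026) is the sum of the two squared soft gaps, so it lies between $\Delta(s)^2$ and $2\Delta(s)^2$.

**Theorem 2.**

*(a) Fix $\varepsilon,p>0$ and $\beta\in\mathbb R$. There is $C$ such that, for every $W\ge1$, every population in $\mathcal P(W,p,\beta)$ and every score $s$, some score $s'$ of order at most $CW$ has $I(s')\ge I(s)-\varepsilon$ and all four soft rates within $\varepsilon$ of those of $s$.*

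*(b) Fix $\varepsilon>0$. There are $p,c>0$ such that, for all sufficiently large $W$, some population in $\mathcal P(W,p,0)$ has $I^*>1/20$ and the following properties. Some score has $\Delta(s)=0$ and $I(s)\ge I^*-\varepsilon$. Every score of order at most $cW$ satisfies*
$$I(s)\le2\Delta(s)+\varepsilon.$$

Fair probabilities thus need order $\Theta(W)$, while fair decisions need only $\Theta(\log W)$. A decision depends only on the sign of the score. Cross-entropy also charges for its size, and a polynomial of moderate size and low degree cannot change quickly.

Part (b) has a direct consequence for training with penalty weight $\lambda>0$. In that population, take any score of order at most $cW$ whose penalized loss is no worse than that of the best constant. Then $\lambda\Delta(s)^2\le I(s)$, so $I(s)\le2\sqrt{I(s)/\lambda}+\varepsilon$, and hence
$$I(s)\le\frac4\lambda+2\varepsilon.$$
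As the weight grows, the fitted model loses almost all of its information. An unrestricted minimizer keeps at least $I^*-\varepsilon$ at every weight.

## 5 Robustness and additional analysis

### 5.1 When low orders suffice

The populations above spread the information about race over many dependent features. Low orders do well when that information is concentrated, or when the features are independent and moderately informative.

**Proposition 1.** *Let all four group-label cells have positive probability, let $\varphi$ be any rule, and let $\varepsilon>0$.*

*(a) Suppose $\Pr(Y=1\mid X)=\sigma(r(X))$ with $r$ of order one, and $\Pr(A=1\mid X,Y)$ depends on $X$ through only $k$ features. Then some order-$(k+1)$ rule has all four rates within $\varepsilon$ of those of $\varphi$.*

*(b) Suppose the features are independent given $(A,Y)=(a,y)$, with marginal laws $P_{a,y,i}$. Suppose that some laws $Q_i$ satisfy $\sum_i\chi^2(P_{a,y,i}\,\|\,Q_i)\le B$ for all $a,y$. Then some order-$D$ rule has all four rates within $\varepsilon+\big(\sum_{j>D}B^j/j!\big)^{1/2}$ of those of $\varphi$.*

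With $k=1$, part (a) gives a setting in which the pairwise architecture of FAN can express the entire frontier of decisions. The proof shows that the only interactions needed are those between the proxy and the other features. Part (b) uses the standard low-degree truncation of a likelihood ratio (see Kunisky et al., 2019).

### 5.2 Deterministic rules

Allowing lotteries strengthens the lower bound. The upper bound does not depend on them if one feature is continuous.

**Proposition 2.** *For populations in which some feature has an atomless distribution, Theorem 1(a) holds with $\psi=\mathbf 1\{s>0\}$ for a single score $s$ of order $D$.*

## 6 Conclusions

A model class can predict both risk and race perfectly well and still contain no useful fair rule. For additive models we have found the exact worst-case size of this loss. Order $(\sqrt2/\pi)\log W$ removes it for decisions, and order proportional to $W$ removes it for probabilities.

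The results have limits. They are worst-case and asymptotic in $W$, the hard populations use many features, and we do not estimate the loss in mortgage data. The exact share remains open when the proxy index differs across labels by more than a constant.

The results also concern one meaning of interpretability. The proof of Theorem 1(a) shows that a two-way table in $r$ and $t$, of size independent of $W$, reproduces the rates of any rule to a given tolerance. Such a table gives up the additive decomposition and conditions openly on estimated race, so a lender may be unable to deploy it. It can still serve as a benchmark for how much of a reported trade-off is due to the architecture.

# Appendix

## A Omitted proofs

Throughout, $\ell=\log W$, degree means total degree, and $|K|$ is the area of a plane set $K$. A polynomial of degree $D$ in order-one scores is a score of order $D$. Let $\mathcal T=\{y\in\mathbb R^2:y_1,y_2\ge0,\ y_1+y_2\le1\}$. We use five published results.

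**Fact 1** (Passare and Rullgård, 2004). *For a nonzero bivariate polynomial $P$ of degree at most $D$, the amoeba*
$$\{(\log|z|,\log|w|):z,w\in\mathbb C\setminus\{0\},\ P(z,w)=0\}$$
*has area at most $\pi^2$ times that of the Newton polygon of $P$, hence at most $\pi^2D^2/2$.*

**Fact 2** (Brenier and McCann; see Villani, 2003, Theorems 2.12 and 4.8). *For a nonempty bounded open $\Omega\subset\mathbb R^2$, there is a convex function whose gradient carries the uniform law on $\Omega$ to the uniform law on $\mathcal T$. Its Alexandrov Hessian has determinant $|\mathcal T|/|\Omega|$ almost everywhere on $\Omega$.*

**Fact 3** (Kane, 2014, Corollary 3). *For each $D$ there is a function $\nu_D(\delta)$, tending to zero as $\delta\to0$, with the following property. Flipping each coordinate of a uniform point of $\{-1,1\}^n$ independently with probability $\delta$ changes $\mathbf 1\{F>0\}$ with probability at most $\nu_D(\delta)$, for every $n$ and every polynomial $F$ of degree at most $D$.*

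**Fact 4** (O'Donnell, 2014, Theorem 10.22). *For each $D$ there is $C_D\ge1$ such that $\|F\|_2\le C_D\|F\|_1$ for every polynomial $F$ of degree at most $D$ in independent $\pm1$ variables with means in $[-1/2,1/2]$.*

**Fact 5** (Jackson and Bernstein; see Lorentz, 1966). *A $\Lambda$-Lipschitz function on $[-1,1]^2$ is uniformly within $O(\Lambda/n)$ of a polynomial of degree $n$. A univariate polynomial $q$ of degree at most $D$ satisfies $|q'(x)|\le D(1-x^2)^{-1/2}\max_{[-1,1]}|q|$ for $|x|<1$.*

### A.1 Polynomials in the two indices

**Lemma 1.** *Let $P$ be a real bivariate polynomial of degree at most $D$. The set of $(u,v)$ for which an odd number of the four values $P(\pm e^u,\pm e^v)$ are positive has area at most $\pi^2D^2/2$.*

*Proof.* Assume $P\ne0$ and take $(u,v)$ outside its amoeba. By the argument principle, the number $n$ of zeros of $P(\cdot,w)$ in $|z|<e^u$ is constant as $w$ moves on the circle $|w|=e^v$. For real $w$ the nonreal zeros come in pairs, so $P(e^u,w)P(-e^u,w)$ has sign $(-1)^n$ for both $w=e^v$ and $w=-e^v$. The product of the four values is therefore positive, and an even number of them are positive. Fact 1 completes the proof. ∎

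The converse rests on an inequality for Gaussian sums. It is a form of the positivity of the smoothed Wigner function of the grid states of Gottesman et al. (2001). We prove it directly.

**Lemma 2.** *Let $H$ be a positive definite $2\times2$ matrix with $\det H<\pi^2$, and let $b\in\mathbb R^2$. Give $\xi\in\mathbb Z^2$ the weight $\exp(-\frac12(\xi-b)^\top H(\xi-b))$. Then each of the four classes modulo $2\mathbb Z^2$ carries less than half of the total weight.*

*Proof.* Shifting $b$ permutes the classes, so it suffices to treat the class $(1,1)$. We must show that $\Theta>0$, where $\Theta$ is the sum of the weights of $\xi=(j,k)$ with signs $(-1)^{jk}$. Completing the square gives
$$\tfrac12(\xi-b)^\top H(\xi-b)=\alpha(j-y+\theta k)^2+\gamma(k-b_2)^2$$
with $y,\theta$ real, $\alpha,\gamma>0$ and $4\alpha\gamma=\det H$. Put $\gamma'=\pi^2/(4\alpha)$, so that $\gamma'>\gamma$. Poisson summation in $j$ yields
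$$\Theta=\sqrt{\pi/\alpha}\sum_{h\equiv k\ (\mathrm{mod}\ 2)}e^{i\pi h(y-\theta k)}\,e^{-\gamma'h^2-\gamma(k-b_2)^2}.$$
Substitute $k=m+n$ and $h=m-n$, and set
$$\zeta_m=\exp\big(i\pi(ym-\theta m^2)-2\gamma(m-b_2/2)^2\big).$$
If $Z$ is a centered normal variable of variance $2(\gamma'-\gamma)$, then
$$\Theta=\sqrt{\pi/\alpha}\sum_{m,n\in\mathbb Z}\zeta_m\bar\zeta_n\,e^{-(\gamma'-\gamma)(m-n)^2}=\sqrt{\pi/\alpha}\;\mathbb E\Big|\sum_m\zeta_me^{imZ}\Big|^2>0.\qquad∎$$

**Lemma 3.** *Let $K\subset\mathbb R^2$ be compact with $|K|<\pi^2/2$. For every sufficiently large real $d$ there is a real polynomial $G$ of degree at most $d$ such that*

- *$G(r,t)\le0$ whenever $r\le0$ or $t\le0$, and*
- *$G(e^{du},e^{dv})>0$ for all $(u,v)\in K$.*

*Proof.* **Step 1: a convex potential.** Choose a bounded open $\Omega\supset K$ with $|\Omega|<\pi^2/2$, and take the function in Fact 2. Let $U_0$ be the supremum of its tangent planes at those points of $\Omega$ where the gradient exists and lies in $\mathcal T$. Then $U_0$ is finite and convex on $\mathbb R^2$, agrees with the original function on $\Omega$, and has all subgradients in $\mathcal T$.

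Let $U$ be the convolution of $U_0$ with a smooth probability density of small support. It is smooth and convex, and $\nabla U\in\mathcal T$. The distributional Hessian of $U_0$ dominates its Alexandrov Hessian, and $\sqrt{\det}$ is increasing and concave on positive semidefinite $2\times2$ matrices. Jensen's inequality therefore gives
$$\det\nabla^2U\ge\frac1{2|\Omega|}>\frac1{\pi^2}$$
on a bounded open neighborhood $K'$ of $K$.

Define the finite convex function $U^*(y)=\max_x\{x\cdot y-U(x)\}$, with $x$ ranging over a closed ball containing $K'$. For $x\in K'$ and $y=\nabla U(x)$, the maximum is attained at $x$. By the inverse function theorem, $\nabla U(K')$ is an open subset of $\mathcal T$ on which $U^*$ is smooth. At $y=\nabla U(x)$ its gradient is $x$, and its Hessian is $H(x)=(\nabla^2U(x))^{-1}$, with $\det H(x)<\pi^2$.

**Step 2: balanced coefficients.** Put $m=d/2$. For integer points $(j,k)\in m\mathcal T$, let $c_{jk}=\exp(-m^2U^*(j/m,k/m))$. Let $S_{ab}(z,w)$ be the sum of $c_{jk}z^jw^k$ over $(j,k)\equiv(a,b)$ modulo 2, and let $S=\sum_{a,b}S_{ab}$. We claim that for large $m$,
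$$S_{ab}<S/2\quad\text{at }(z,w)=(e^{mu},e^{mv}),\text{ for all }(u,v)\in K\text{ and all }a,b.\tag{2}$$

Otherwise (2) fails for one class along sequences $m_i\to\infty$ and $x_i\in K$. Put $y_i=\nabla U(x_i)$ and write $m_iy_i=n_i+b_i$ with $n_i\in2\mathbb Z^2$ and $b_i\in[0,2)^2$. Pass to a subsequence along which $x_i\to x$ and $b_i$ converges. Up to a common factor, the term indexed by $n_i+\xi$ equals $\exp(-E_i(\xi-b_i))$, where
$$E_i(h)=m_i^2\big[U^*(y_i+h/m_i)-U^*(y_i)-x_i\cdot h/m_i\big].$$

Each fixed $\xi$ occurs for large $i$, because $\nabla U(x)$ is interior to $\mathcal T$. By Taylor's theorem, $E_i(h)\to\frac12h^\top H(x)h$ locally uniformly. Since $E_i$ is convex and $E_i(0)=0$, there is $c>0$ with $E_i(h)\ge c|h|$ for all $|h|\ge1$ and all large $i$. By dominated convergence, the share of each class tends to its share in Lemma 2, which is below $1/2$. This contradiction proves (2).

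**Step 3: the polynomial.** Let $P=S_{00}+S_{10}+S_{01}-S_{11}$, and define $G$ by
$$G(z^2,w^2)=-P(z,w)\,P(z,-w)\,P(-z,w)\,P(-z,-w).$$
The right side is even in each variable, so $G$ is a real polynomial of degree at most $2m=d$. The four factors equal $S-2S_{11}$, $S-2S_{01}$, $S-2S_{10}$ and $-(S-2S_{00})$. Hence (2) gives $G(e^{du},e^{dv})>0$ on $K$.

If $r=z^2\le0$ and $t=w^2$ is real, then $\bar z=-z$ and $\bar w=\pm w$. The product of the last two factors is then the conjugate of the product of the first two, so $G(r,t)\le0$. The case $t\le0$ is symmetric. ∎

### A.2 From additive models to polynomials

**Lemma 4.** *For every $D\ge1$ and $W\ge2$ there are an integer $n$, linear functions $r,t$ on $\{-1,1\}^{2n}$, and laws $P_z$ on this cube, indexed by $z\in[-W/2,W/2]^2$, with the following properties.*

*(i) Under $P_z$, we have $|r-z_1|\le1/W$ and $|t-z_2|\le1/W$ with probability one.*

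*(ii) For every order-$D$ score $F$ there is a random bivariate polynomial $Q$ of degree at most $D$ such that, for all $z$ and all real $\tau$,*
$$\big|P_z(F>\tau)-\Pr(Q(z)>\tau)\big|\le\frac1W,\qquad \mathbb E|Q(z)|\le2\,\mathbb E_{P_z}|F|.$$

*Proof.* Put $c=1/(4C_D^2)$, and choose $\delta\in(0,1/2)$ with $\nu_D(\delta)\le c/W$. Split the coordinates into two blocks of size $n$.

**Step 1: a random restriction.** Independently for each coordinate, leave it free with probability $\delta$, and otherwise fix it at a uniform sign. Call the outcome $\omega$. Its law does not depend on $z$. Given $\omega$, draw the free coordinates independently, with mean $z_b/W$ in block $b$. The resulting law $\tilde P_z$ of $X$ is a product law with means $\delta z_b/W$.

On the cube, $F$ is a multilinear polynomial of degree at most $D$. Hence $Q(z)=\mathbb E[F(X)\mid\omega]$ is a polynomial in $z$ of degree at most $D$.

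**Step 2: the restriction nearly determines the decision.** Let $X'$ be a conditionally independent copy of $X$ given $\omega$. Take a coordinate $i$ in block $b$ and put $\theta=z_b/W$. Both $X_i$ and $X_i'$ have mean $\delta\theta$, and they differ with probability $\delta(1-\theta^2)/2$.

The same pair can be generated in another way. Draw two independent signs with mean $\delta\theta$, and let a uniform bit choose which of them is $X_i$. To choose $X_i'$, flip that bit with probability
$$\delta_i=\delta\,\frac{1-\theta^2}{1-\delta^2\theta^2}\le\delta.$$
Given all the signs, $F$ has degree at most $D$ in the bits. The probability that a $\pm1$-valued function $f$ changes under these flips is $\frac12\sum_S\hat f(S)^2\big(1-\prod_{i\in S}(1-2\delta_i)\big)$, which is nondecreasing in each $\delta_i\le1/2$. So Fact 3 applies. With $\rho=\Pr(F>\tau\mid\omega)$, it gives
$$\mathbb E[2\rho(1-\rho)]\le c/W.$$

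**Step 3: the decision agrees with the conditional mean.** Given $\omega$, the polynomial $g=F-Q(z)$ has mean zero. If $g\not\equiv0$, then
$$\tfrac12\|g\|_1=\mathbb E g_+\le\|g\|_2\Pr(g>0)^{1/2}.$$
Fact 4 gives $\Pr(g>0)\ge c$, and likewise $\Pr(g<0)\ge c$. Thus $\rho\ge c$ if $Q(z)>\tau$, and $1-\rho\ge c$ if $Q(z)\le\tau$. These conclusions also hold if $g\equiv0$. In all cases
$$|\rho-\mathbf 1\{Q(z)>\tau\}|\le\rho(1-\rho)/c.$$
Taking expectations gives $|\tilde P_z(F>\tau)-\Pr(Q(z)>\tau)|\le1/(2W)$.

**Step 4: truncation.** Let $r$ and $t$ be $W/\delta$ times the two block averages. By Chebyshev's inequality, for large $n$ the event in (i) fails with $\tilde P_z$-probability at most $\min\{c,1/(2W)\}$, uniformly in $z$. Let $P_z$ be $\tilde P_z$ conditioned on that event. This proves (i) and the first bound in (ii).

By Cauchy–Schwarz and Fact 4, the discarded event contributes at most $\sqrt c\,\|F\|_2\le\frac12\|F\|_1$ to $\|F\|_1$, where the norms are under $\tilde P_z$. Hence $\mathbb E|Q(z)|\le\|F\|_1\le2\,\mathbb E_{P_z}|F|$. ∎

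### A.3 Proof of Theorem 1(a)

Fix $\eta\in(0,1/10)$. Below, "large $W$" depends only on $\eta$ and $\beta$.

**Step 1: a grid.** Choose $M\ge2$ points on the line, depending only on $\eta$ and $\beta$, such that after any common shift in $[0,1]$, both $\sigma$ and $\sigma(\cdot+\beta)$ vary by at most $\eta$ on each of the $M+1$ intervals they define. Products of these intervals are *cells*. The four cells that are unbounded in both coordinates are *corners*.

Put $\delta=\eta/(4M)$. Call a point of $[-W,W]^2$ *regular* if both coordinates are at distance at least $\delta$ from every shifted grid point. Averaging over the shift shows that, for some shift, $(r(X),t(X))$ is regular with probability at least $1-\eta$. Fix that shift.

By (1), each $\Pr(A=a,Y=y\mid X)$ varies by at most $2\eta$ on a cell. Hence any two rules satisfy
$$p\,|\mu_{a,y}(\psi)-\mu_{a,y}(\psi')|\le2\eta+\sum_{\text{cells }C}\big|\mathbb E[(\psi-\psi')\mathbf 1_C]\big|.\tag{3}$$

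Replacing $\varphi$ by its average on each cell preserves every $\mathbb E[\varphi\mathbf 1_C]$. The result is a finite mixture of indicators of unions of cells. It therefore suffices to find, for each union of cells $\mathcal U$, an order-$D$ rule with
$$\sum_C\big|\mathbb E[(\psi-\kappa\mathbf 1_{\mathcal U})\mathbf 1_C]\big|\le18\eta.\tag{4}$$
Mixing these rules and applying (3) proves the theorem once $20\eta\le\varepsilon p$.

**Step 2: unions with an even number of corners.** Say that a polynomial *selects* a union of cells if it is positive at the regular points of the union and negative at all other regular points. If $P$ and $P'$ select two unions, then $-PP'$ selects their symmetric difference.

Let $C=J\times J'$ be a cell that is not a corner. By symmetry, assume $J$ has finite endpoints $a<b$, and put
$$f(r)=\frac{(r-a)(b-r)}{1+r^2}.$$
Let $h(t)$ be $(t-a')(b'-t)$, $t-a'$ or $b'-t$, according to the finite endpoints of $J'$. At a regular point, $f$ and $h$ are both positive exactly when the point is in $C$. At such points $f$ lies between two positive constants, and $\delta^2\le h\le W^2$ for large $W$.

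Put $\gamma=\eta/(4(M+1)^2)$ and $K=[-\gamma/2,\gamma/2]\times[-1/\gamma,2/\gamma]$, so that $|K|=3<\pi^2/2$. For large $W$ we have $(\log f,\log h)\in\gamma\ell K$ at all regular points of $C$. Take $G$ from Lemma 3 with $d=\gamma\ell$. Then
$$(1+r^2)^{\lfloor\gamma\ell\rfloor}\,G(f(r),h(t))$$
is a polynomial of degree at most $4\gamma\ell$. It is positive on the compact set of regular points of $C$ and nonpositive at the other regular points. After subtracting a small positive constant, it selects $C$.

Let $g$ be a grid point. The eight polynomials $\pm(r-g)^j(t-g)^k$ with $j,k\in\{0,1\}$ select unions whose corners run through all eight sets of even size. We can then correct the other cells one at a time. So every union with an even number of corners is selected in degree at most
$$2+4\gamma\ell(M+1)^2\le2\eta\ell.$$

**Step 3: one corner.** Put $\alpha=\sqrt2/\pi$, so that $D\ge\alpha\sqrt\kappa\,\ell$. If $\alpha\sqrt\kappa<2\eta$, then $\kappa\le2\eta$ and $\psi=0$ satisfies (4). Otherwise put $n=\lceil1/\eta\rceil$, and let $k\ge0$ be the largest integer with
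$$d_k:=\alpha(1+3\eta)\sqrt{k/n}\le\alpha\sqrt\kappa-2\eta.$$
Maximality gives $\sqrt{(k+1)/n}\ge\sqrt\kappa-8\eta$, and hence $\kappa-17\eta\le k/n\le\kappa$.

After reflections, a given corner is $\{r>a,\ t>b\}$. Let $m_0$ be the probability of its regular points. For large $W$, these points satisfy
$$\ell^{-1}\big(\log(r-a),\log(t-b)\big)\in[-\eta,1+\eta]^2.$$
Cut this square into $n$ equal closed strips, and let $K$ be the union of the $k$ most probable ones. If $k\ge1$, then
$$|K/d_k|=\frac{\pi^2}2\cdot\frac{(1+2\eta)^2}{(1+3\eta)^2}<\frac{\pi^2}2.$$

Apply Lemma 3 to $K/d_k$ with $d=d_k\ell$. Only finitely many sets $K$ can occur, so the required size of $W$ is uniform in $D$ and in the population. Translating by $(a,b)$ and subtracting a small constant gives a polynomial $\tilde G$ of degree at most $d_k\ell$. It is negative outside the corner, and positive on regular points of total probability at least $(k/n)m_0$. If $k=0$, take $\tilde G=-1$.

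**Step 4: assembly.** If $\mathcal U$ has an odd number of corners, remove one of them. Let $P_1$ select the remaining union with probability $\kappa$, and equal $-1$ otherwise.

If no corner was removed, put $P_2=-1$. Otherwise let $P_2$ be a lottery between $\tilde G$ and $-1$, chosen so that the probability of being regular and having $P_2>0$ is exactly $(k/n)m_0$.

Deny when $-P_1P_2>0$. This score has degree at most $(2\eta+d_k)\ell\le D$. At regular points its sign is that of $P_2$ in the removed corner and that of $P_1$ elsewhere. In (4), irregular points contribute at most $\eta$ and the removed corner at most $17\eta$. ∎

### A.4 Proof of Theorem 1(b)

Put $\eta=\varepsilon/10$ and $h=\frac12-\eta-\eta^2$. Terms $o(1)$ vanish as $W\to\infty$, uniformly in $D$ and in the rule.

**Step 1: the population.** Let $u,v$ be independent and uniform on $[\sqrt\ell,\ell-1]$. Draw $z$ from one of five pools.

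| Pool | Mass | $z$ | Limiting composition |
|---|---|---|---|
| $+-$ | $\eta$ | $(e^u,-e^v)$ | $Y=1$, $A=0$ |
| $++$ | $\eta^2$ | $(e^u,e^v)$ | $Y=1$, $A=1$ |
| $-+$ | $1/4$ | $(-e^u,e^v)$ | $Y=0$, $A=1$ |
| $--$ | $1/4$ | $(-e^u,-e^v)$ | $Y=0$, $A=0$ |
| $0$ | $h$ | $(-\log2,-W/2)$ | $\Pr(Y=1)=1/3$, $A=0$ |

Draw $X$ from the law $P_z$ of Lemma 4. Then draw $(Y,A)$ from (1) with $\beta=0$, using the functions $r,t$ of that lemma. By Lemma 4(i), the last column holds up to $o(1)$ conditionally on every $X$ in the pool. The population therefore lies in $\mathcal P(W,\eta^2/2,0)$ for large $W$.

For a rule $\psi$, let $x_\bullet$ be its denial rate in each pool. Put $\gamma=\eta/(\eta+h/3)\le8\eta$. Then
$$V(\psi)=\eta x_{+-}+\eta^2x_{++}-\tfrac14(x_{-+}+x_{--})-\tfrac h3x_0+o(1),\tag{5}$$
$$\mu_{1,1}=x_{++}+o(1),\qquad\mu_{0,1}=\gamma x_{+-}+(1-\gamma)x_0+o(1).\tag{6}$$
Also $\mu_{1,0}=x_{-+}+o(1)$, and $\mu_{0,0}$ is within $o(1)$ of a weighted average of $x_{--}$ and $x_0$.

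The scorecard has gain $V^*=\eta+\eta^2+o(1)$ and gap $1-\gamma+o(1)$. This proves property 1.

**Step 2: a fair rule.** The rule
$$\mathbf 1\{r>0,t<0\}+\gamma\,\mathbf 1\{r>0,t>0\}$$
has gain $\eta+o(1)$, and its gap vector $(\mu_{1,1}-\mu_{0,1},\ \mu_{1,0}-\mu_{0,0})$ is $o(1)$. The rules $\mathbf 1\{r>0,t>0\}$ and $\mathbf 1\{r<0,t>0\}$ have gap vectors $(1,0)+o(1)$ and $(0,1)+o(1)$, and their complements have the opposite vectors. Mixing in these four rules with total weight $o(1)$ makes both gaps exactly zero. The gain remains $\eta+o(1)\ge(1-\varepsilon)V^*$. This proves property 2.

**Step 3: order-$D$ rules.** If an even number of four values are positive, the indicator that the first is positive is at most the sum of the other three indicators. Apply this to the random polynomial of Lemma 4 at the points $(\pm e^u,\pm e^v)$. By Lemma 1, the exceptional $(u,v)$ have probability at most
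$$\min\Big\{1,\frac{\pi^2D^2}{2(\ell-1-\sqrt\ell)^2}\Big\}=\kappa+o(1).$$
Hence
$$x_{+-}\le x_{++}+x_{-+}+x_{--}+\kappa+o(1).$$
This holds for each order-$D$ score, and so for every lottery over such scores. Substituting in (5) and using $\eta\le1/4$ gives
$$V(\psi)\le\eta\kappa+(\eta+\eta^2)x_{++}-\tfrac h3x_0+o(1).$$
By (6), $x_{++}\le\Delta(\psi)+\gamma+x_0+o(1)$. Since $\eta+\eta^2\le h/3$, we conclude that
$$V(\psi)\le(\eta+\eta^2)\big(\kappa+\Delta(\psi)+\gamma\big)+o(1).$$
As $\gamma\le0.8\,\varepsilon$, property 3 follows for large $W$. ∎

### A.5 Proof of Theorem 2

Write $\mathrm{CE}(a,q)=-a\log q-(1-a)\log(1-q)$. This function is convex in $q$.

**Part (a).** Take the grid from Section A.3 and put $\Lambda=\log(1/\eta)$. Replace $\sigma(s)$ by $q=\eta+(1-2\eta)\sigma(s)$. This raises cross-entropy by at most $-\log(1-2\eta)$ and moves each rate by at most $\eta$.

Next replace $q$ by its average $\bar q$ on each cell. By (3), the rates move by at most $2\eta/p$. On a cell, $\sigma(r)$ varies by at most $\eta$, and $\mathrm{CE}(\cdot,q)$ is $\Lambda$-Lipschitz for $q\in[\eta,1-\eta]$. Jensen's inequality then shows that cross-entropy rises by at most $2\eta\Lambda$.

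On regular points, $\sigma^{-1}(\bar q)$ is bounded by $\Lambda$ and is $(\Lambda/\delta)$-Lipschitz in $(r,t)$. Extend it to $[-W,W]^2$ with the same two bounds. By Fact 5, a polynomial of degree at most $CW$ approximates the extension within $\eta$, where $C$ depends only on $\eta$ and $\beta$. Let $s'$ be this polynomial in $r(X)$ and $t(X)$.

The loss is 1-Lipschitz in the score, and irregular points have probability at most $\eta$. In total, cross-entropy rises by $O(\eta\Lambda)$ and the rates move by $O(\eta/p)$. Taking $\eta$ small completes the proof. ∎

**Part (b).** Fix a small $\eta>0$, and put
$$L=1+2\log(1/\eta),\qquad c=\frac{\eta^3}{60L},\qquad D=\lfloor cW\rfloor.$$
Take $W$ large enough that $D\ge1$, $L\le W/4$ and $1/W\le\eta$. Constants in $O(\cdot)$ are absolute.

**Step 1: the population.** By Bernstein's inequality, the functional $q\mapsto q(L)-q(-L)$ on polynomials of degree at most $D$ has norm at most $5DL/W\le5cL$, with respect to the supremum norm on $[-W/2,W/2]$. The Hahn–Banach and Riesz theorems then give a probability measure $\nu$ on this interval such that all these polynomials satisfy
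$$|q(L)-q(-L)|\le5cL\int|q|\,d\nu.\tag{7}$$

Use the features of Lemma 4 with $z=(0,T)$, together with one further feature $X_0\in\{-1,1\}$. Within each of the following pools, $X_0$ is independent of the other features.

| Pool | Mass | $T$ | $\Pr(X_0=1)$ |
|---|---|---|---|
| 0 | $1-\eta-\eta^2$ | $-L$ | $1/2$ |
| 1 | $\eta$ | $L$ | $2/3$ |
| 2 | $\eta^2$ | drawn from $\nu$ | $1/2$ |

Draw $(Y,A)$ from (1) with $\beta=0$, risk index $X_0\log2$, and proxy index $t$ from Lemma 4.

Outside an event of probability $O(\eta^2)$, pool 0 is the majority and pool 1 is the minority. So we may take $p=\eta/3$. Up to $O(\eta)$, the probability of $X_0=1$ given $Y=1$ is $2/3$ in the majority and $4/5$ in the minority. Given $Y=0$, it is $1/3$ and $1/2$. Finally,
$$I^*=\log2-\mathrm{CE}(\tfrac23,\tfrac23)+O(\eta)>\tfrac1{20}.$$

**Step 2: a fair score.** Where $t<0$, predict the true probability. Where $t\ge0$, predict $q_+$ or $q_-$ according to $X_0$. The two soft gaps are affine in $(q_+,q_-)$, with coefficients within $O(\eta)$ of those of
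$$\frac{4q_++q_-}5-\frac59\qquad\text{and}\qquad\frac{q_++q_-}2-\frac49.$$
This nonsingular system vanishes at $(17/27,7/27)$. The true gaps therefore vanish at a point within $O(\eta)$ of it. Since $\Pr(t\ge0)=O(\eta)$, the resulting score has $I\ge I^*-O(\eta)$.

**Step 3: order-$D$ scores.** Let $s$ have order $D$. We may assume $I(s)>0$, so $\mathrm{BCE}(s)<\log2$. Both labels have conditional probability at least $1/3$, so $\mathbb E|s|\le3\,\mathrm{BCE}(s)\le3$.

Let $F_\pm$ be the restrictions of $s$ to $X_0=\pm1$, and let $Q_\pm$ be their random polynomials from Lemma 4. Each value of $X_0$ in pool 2 has mass $\eta^2/2$, so
$$\int\mathbb E|Q_\pm(0,T)|\,d\nu(T)\le12/\eta^2.$$
By (7),
$$\mathbb E|Q_\pm(0,L)-Q_\pm(0,-L)|\le60cL/\eta^2=\eta.$$

Since $\mathbb E\sigma(F)=\int\sigma'(\tau)\Pr(F>\tau)\,d\tau$, Lemma 4 shows that the means of $\sigma(F_\pm)$ in pools 0 and 1 differ by at most $\eta+2/W\le3\eta$. Let $m_\pm$ be the means in pool 0, and put $d=m_+-m_-$. Then
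$$\mu_{1,0}-\mu_{0,0}=\big(\tfrac12-\tfrac13\big)d+O(\eta),$$
so $|d|\le6\Delta(s)+O(\eta)$.

By convexity and $\log(1+x)\le x$, the cross-entropy in pool 0 is at least
$$\tfrac12\mathrm{CE}(\tfrac23,m_+)+\tfrac12\mathrm{CE}(\tfrac23,1-m_-)\ge\mathrm{CE}\big(\tfrac23,\tfrac{1+d}2\big)\ge\log2-\tfrac d3.$$
Therefore $I(s)\le|d|/3+O(\eta)\le2\Delta(s)+O(\eta)$. Taking $\eta$ small completes the proof. ∎

### A.6 Proof of Proposition 1

The rate vectors of rules of a given order form a convex set. By separation, $\mu(\varphi)$ is within sup-norm distance $e$ of its closure provided that, for every $c\in\mathbb R^4$ with $\|c\|_1=1$, some such rule satisfies $c\cdot\mu(\psi)\ge c\cdot\mu(\varphi)-e$.

(a) We have
$$c\cdot\mu(\varphi)=\mathbb E\big[\varphi(X)(1-\sigma(r))(ae^r+b)\big],$$
where $a$ and $b$ are functions of the $k$ features. This is maximized by $\mathbf 1\{ae^r+b>0\}$. For fixed $a,b$, the condition holds always, never, or on an open half-line in $r$. It is thus equivalent to $a'r+b'>0$ for measurable functions $a',b'$ of the same $k$ features. This score has order $k+1$, so we may take $e=0$.

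(b) Relative to $Q=\prod_iQ_i$, each cell has density $\prod_i(1+h_i(x_i))$, with $\mathbb E_Qh_i=0$ and $\sum_i\mathbb E_Qh_i^2\le B$. The terms of the expanded product are orthogonal. Those with more than $D$ factors have total squared norm at most $e^2:=\sum_{j>D}B^j/j!$.

Let $g$ be the combination of the four densities with coefficients $c$, and let $g_D$ be the same combination with those terms removed. The order-$D$ rule $\psi=\mathbf 1\{g_D>0\}$ satisfies
$$c\cdot(\mu(\varphi)-\mu(\psi))=\mathbb E_Q[g(\varphi-\psi)]\le\mathbb E_Q[(g-g_D)(\varphi-\psi)]\le e.\qquad∎$$

### A.7 Proof of Proposition 2

For $D=1$ we have $\kappa=o(1)$, and approving everyone suffices. For $D\ge2$, apply Theorem 1(a) with order $D-1$. This changes $\kappa$ by $O(1/\log W)$, uniformly in $D$. The proof gives a finite lottery over scores $s_1,\dots,s_n$, with probabilities $w_1,\dots,w_n$.

Suppose $X_1$ is atomless. Then so are the finitely many measures
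$$B\mapsto\Pr(X_1\in B,\ s_i(X)>0,\ A=a,\ Y=y).$$
By Lyapunov's convexity theorem (see Dvoretzky et al., 1951), there is a partition $B_1,\dots,B_n$ in which $B_j$ receives the fraction $w_j$ of each of these measures. The score $\sum_i\mathbf 1\{x_1\in B_i\}\,s_i(x)$ has order $D$ and the same four rates as the lottery. ∎
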